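# DEPTH-FREE GENERALIZATION BOUNDS FOR POWER-SERIES GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph neural network (GNN) is well defined at infinite depth when its filter is an absolutely summable power series. The known uniform generalization bound for this family nevertheless diverges with the depth $K$, and whether $K$ can be removed was left open. We remove it. With a linear feature extractor, the whole infinite-depth family obeys the usual Rademacher bound for a linear model, up to an absolute constant, on every undirected graph with nonnegative weights. With a general extractor, such as a multi-layer perceptron (MLP), the extra factor is the square root of the logarithm of the degree ratio. For graphs sampled from a continuous graph, we obtain the rate $M/\sqrt{n_l}+\sqrt{ML/n}$. Here $M$ bounds the $\ell_1$ norm of the coefficients, $L\ge M$ bounds the Lipschitz constant of the filter, and $n_l$ of the $n$ nodes are labeled. A matching lower bound shows that this rate is optimal in all four parameters.

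## 1 INTRODUCTION

Many GNNs first transform the node features and then propagate them with a polynomial in the normalized adjacency matrix. Examples include APPNP (Klicpera et al., 2019) and GPR-GNN (Chien et al., 2021). The order $K$ of the polynomial is the depth of the propagation.

The paper *Towards the Universal Learning Principle for Graph Neural Networks*, cited below as ULP, lets $K$ tend to infinity under two conditions. The coefficients must satisfy $\|\theta\|_1\le M$, and the filter must be $L$-Lipschitz. Its main result, Theorem 2, compares the error of a predictor $h$ on a continuous graph with the training error of its version $\hat h$ on a sampled graph:

$$R(h)\lesssim \hat R(\hat h)+2BMc_{\mathcal X}\sqrt{\frac{2d\log(2K+2)}{n_l}}+C_ABLd\,c_{\mathcal X}\sqrt{\frac{\log(2/\delta)}{n}}.\tag{1}$$

Here $B$ bounds the weights of a linear extractor, each of the $d$ features has second moment at most $c_{\mathcal X}^2$, and $C_A$ depends on the graph. The bound is infinite at $K=\infty$, and ULP closes by asking for a GNN whose complexity does not involve $K$.

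We show that no change of architecture is needed. The logarithm in (1) comes from a union bound over the hops. After a change of measure, however, the even hops are conditional expectations of a single martingale, and so are the odd hops.

This paper makes three contributions. 1) We prove depth-free complexity bounds under the $\ell_1$ condition alone, for linear and for general extractors (Theorem 1). They need no spectral gap and apply to every finite graph. 2) We prove a version of (1) with no $K$, in which the factor $Ld$ is reduced to $\sqrt{MLd}$ (Theorem 2). 3) We show that the resulting rate is optimal (Theorem 3), and that depth independence fails if one assumes only a bound on the spectrum (Proposition 1).

## 2 PRELIMINARIES

**Notations.** The letters $C,c$ denote positive absolute constants that may change from line to line. The $\varepsilon_i$ are independent uniform signs. For $v\in\mathbb R^n$, let $\|v\|_n^2=\frac1n\sum_iv_i^2$. Function classes are assumed pointwise separable, so that suprema are measurable.

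**Graphs.** A graph is a standard Borel probability space $(\mathcal X,p)$ with a symmetric kernel $A\ge0$ whose degree $D(x)=\int A(x,x')\,dp(x')$ is positive, finite and integrable. Its degree ratio is $\rho=\sup D/\inf D$. The normalized adjacency operator and the random walk are

$$Tf(x)=\int\frac{A(x,x')f(x')}{\sqrt{D(x)D(x')}}\,dp(x'),\qquad Qu(x)=\int\frac{A(x,x')u(x')}{D(x)}\,dp(x').$$

Put $\phi=(D/\int D\,dp)^{1/2}$. Then $Q$ is reversible for the probability measure $\mu=\phi^2p$, and

$$T^kf=\phi\,Q^k(f/\phi).\tag{2}$$

A finite weighted graph is the case $\mathcal X=[n]$ with $p$ uniform. Then $T=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$.

**Feature Extractors.** A node $x$ has features $\xi(x)\in\mathbb R^d$, with $\sigma^2=\mathbb E\|\xi(x)\|^2<\infty$. In ULP, $\xi(x)=x$ and $\sigma\le\sqrt d\,c_{\mathcal X}$. The linear class is $\mathcal F_B=\{\langle w,\xi\rangle:\|w\|\le B\}$. A general class $\mathcal F$ is called *$\tau$-regular* if

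$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\varepsilon_if(z_i)\Big|\le\tau\sqrt N\quad\text{for all }N\text{ and all }z_1,\dots,z_N\in\mathcal X.$$

Repeated points are allowed, and $N=1$ gives $|f|\le\tau$. If $\|\xi\|\le r$, then $\mathcal F_B$ is $Br$-regular. On such inputs, ReLU networks with $J$ layers and Frobenius-norm bounds of product $B$ are $CBr\sqrt J$-regular (Golowich et al., 2018).

**Graph Neural Networks.** Let $\mathcal G_M$ be the set of filters $g(t)=\sum_{k=0}^\infty\theta_kt^k$ with $\|\theta\|_1\le M$. Let $\mathcal G_{M,L}$ consist of those that are $L$-Lipschitz on $[-1,1]$. The hypothesis set and its Rademacher complexity are

$$\mathcal H=\{g(T)f:g\in\mathcal G_M,\ f\in\mathcal F\},\qquad \mathfrak R_m(\mathcal H)=\frac1m\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^m\varepsilon_ih(x_i)\Big|,$$

where the $x_i$ are i.i.d. with law $p$. Labels lie in $\{-1,1\}$, and $\ell(z)=\min(1,\max(0,1-z))$ is the ramp loss.

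## 3 RELATED WORKS

### 3.1 GENERALIZATION ANALYSIS ON GNNS

The closest result is (1). On a fixed graph, Esser et al. (2021) and Tang and Liu (2023) control propagation through row-sum norms, which can be of order $\sqrt\rho$. Martirosyan et al. (2026) work in the Fourier domain with $\ell_2$-bounded coefficients, and for monomial filters their bound has a factor that can reach $\sqrt{K+1}$. The last two bounds scale as $\sqrt n/n_l$ when labels are scarce. Keriven and Viegas (2026) study inductive generalization from a single large graph. These works also treat nonlinearities between propagation steps, which we do not.

The last term of (1) rests on Rosasco et al. (2010), who assume a smooth kernel bounded above and away from zero. Keriven et al. (2020) need only a piecewise Lipschitz kernel with degrees bounded below, and they allow random edges. They fix the network and require exponentially decaying coefficients. Our estimate is uniform over $\mathcal G_{M,L}$ and uses no smoothness of the kernel.

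### 3.2 ITERATES OF MARKOV OPERATORS

The maximal inequality for iterates is due to Stein (1961), and their martingale representation to Rota (1962). Variation inequalities for iterates appear in Jones and Reinhold (2001) and Le Merdy and Xu (2012), following Lépingle (1976). Lemma 1 below is therefore known. Lemma 2 is a standard chaining argument, close to the work of Pisier and Xu (1987) on random series in variation spaces. Lifshits and Weber (2000), developing an idea of Talagrand, give related entropy bounds for averages of a contraction.

Our sampling estimate uses divided differences in the manner of Birman and Solomyak. Relative perturbation bounds for graph Laplacians appear in Wahl (2024). The reduction from sampling without replacement is due to Hoeffding (1963), and Tolstikhin et al. (2014) used it for transductive learning.

## 4 COMPLEXITY AT INFINITE DEPTH

### 4.1 THE DEPTH-FREE BOUND

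For a sequence $(v_k)_{k\ge0}$ in a Hilbert space, set $v_{-1}=0$ and define the norm

$$V(v)=\sup_{-1\le k_0<k_1<\dots<k_N}\Big(\sum_{j=1}^N\|v_{k_j}-v_{k_{j-1}}\|^3\Big)^{1/3}.$$

The following lemma limits how much a propagated signal can grow or oscillate with the depth.

**Lemma 1.** *Let $Q$ be any Markov kernel that is reversible for a probability measure $\mu$. For $u\in L^2(\mu)$,*

$$\big\|\sup_k|Q^ku|\big\|_2\le\sqrt8\,\|u\|_2,\qquad \big\|V\big((Q^{2k}u)_k\big)\big\|_2\le C\|u\|_2.$$

*The same inequalities hold for $T$ on $L^2(p)$.*

In particular, the series $g(T)f$ converges almost everywhere for every $g\in\mathcal G_M$.

**Theorem 1.** *The following hold for every graph and every $m\ge1$.*

*(a) If $\mathcal F=\mathcal F_B$, then*
$$\mathfrak R_m(\mathcal H)\le \frac{CBM\sigma}{\sqrt m}.$$

*(b) If $\mathcal F$ is $\tau$-regular, then*
$$\mathfrak R_m(\mathcal H)\le 23M\tau\sqrt{\frac{\log_2(2\rho)}m}.$$

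The proofs are in the Appendix. Part (a) chains along the depth. Part (b) applies the maximal inequality to a random walk that moves all the sample points at once. Neither part uses the Lipschitz condition.

### 4.2 THE ROLE OF THE EDGE WEIGHTS

The first term of (1) is derived from the inequality $\|T\|\le1$ alone. That information cannot give Theorem 1.

**Proposition 1.** *Let $m\ge1$ and $K\ge16$. There are a probability space, a self-adjoint operator $T_0$ with spectrum in $[0,1]$, and a scalar feature with $\sigma=1$, for which*

$$\mathfrak R_m\big(\{g(T_0)f:g\in\mathcal G_M,\ \deg g\le K,\ f\in\mathcal F_B\}\big)\ge(c\log\log K-1)\frac{BM}{\sqrt m}.$$

### 4.3 INSTANTIATION: A FIXED GRAPH

Theorem 1 gives a guarantee for node classification on any finite graph, however sparse or poorly connected.

**Corollary 1.** *Fix a graph on $[n]$ with its features and labels. Let $I$ be a uniformly random set of $m$ nodes, and put*

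$$G=\sup_{h\in\mathcal H}\Big[\frac1n\sum_{i=1}^n\ell(y_ih(i))-\frac1m\sum_{i\in I}\ell(y_ih(i))\Big].$$

*Then $\mathbb EG\le2\mathfrak R_m(\mathcal H)$, and $G\le2\mathfrak R_m(\mathcal H)+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.*

For linear extractors the gap is thus of order $BM\sigma/\sqrt m$, whatever the graph and the depth.

## 5 GENERALIZATION ANALYSIS

We now turn to the setting of (1). Assume

$$0\le A\le1,\qquad D\ge1/\kappa,\qquad L\ge M.\tag{3}$$

After rescaling, the first two conditions hold for every kernel covered by the result of Rosasco et al. (2010) used in ULP. The third is a convention, since a Lipschitz bound may be increased.

Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $x_i\sim p$, and suppose the first $n_l$ labels are observed. The sampled graph has weights $a_{ij}=A(x_i,x_j)$ for $i\ne j$. Its self-loops are $a_{ii}=a(x_i)$, for any fixed measurable $a:\mathcal X\to(0,1]$. Let $\hat T$ be its normalized adjacency matrix, and write $Sf=(f(x_i))_{i\le n}$.

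A pair $(g,f)$ defines both $h=g(T)f$ and $\hat h=g(\hat T)Sf$. The two errors and their largest difference are

$$R(h)=\Pr(yh(x)\le0),\qquad \hat R(\hat h)=\frac1{n_l}\sum_{i=1}^{n_l}\ell(y_i\hat h_i),\qquad \Gamma=\sup_{g\in\mathcal G_{M,L},\,f\in\mathcal F}\big[R(h)-\hat R(\hat h)\big].$$

**Theorem 2.** *Assume (3), and let $0<\delta<1$.*

*(a) If $\mathcal F=\mathcal F_B$, then*
$$\mathbb E\Gamma\le CB\sigma\left(\frac M{\sqrt{n_l}}+\kappa\sqrt{\frac{ML}n}\right).$$

*(b) If in addition $\|\xi\|\le r$, then with probability at least $1-\delta$,*
$$\Gamma\le C\left(\frac{BM\sigma}{\sqrt{n_l}}+\kappa^{3/2}Br\sqrt{\frac{ML\log(2/\delta)}n}+\sqrt{\frac{\log(2/\delta)}{n_l}}\right).$$

*(c) If $\mathcal F$ is $\tau$-regular, then with probability at least $1-\delta$,*
$$\Gamma\le C\left(M\tau\sqrt{\frac{\log(2\kappa)}{n_l}}+\kappa^{3/2}\tau\sqrt{\frac{ML\log(2/\delta)}n}+\sqrt{\frac{\log(2/\delta)}{n_l}}\right).$$

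Since $\sigma\le\sqrt d\,c_{\mathcal X}$, part (a) deletes $\log(2K+2)$ from (1) and replaces $Ld$ by $\sqrt{MLd}$. Part (b) does the same with high probability when each feature is bounded by $c_{\mathcal X}$. Its last term is the one that ULP absorbs into the sign $\lesssim$. Part (c) covers MLP extractors.

Second moments alone would not suffice in (b). Take $A\equiv1$, $a\equiv1$, $y\equiv1$, $g(t)=t$, $f=\xi$ and $n_l=n$. Let $\xi$ equal $n$ or $-n$ with probability $1/(2n^2)$ each, and $0$ otherwise. Then $\sigma=1$ and $h=0$. With probability at least $1/(4n)$ we have $\hat h\equiv1$, and hence $\Gamma=1$.

The next theorem shows that the dependence on $M$, $L$, $n_l$ and $n$ cannot be improved.

**Theorem 3.** *Let $\mathcal F=\mathcal F_B$, $L\ge M$ and $1\le n_l\le n$. Take the supremum over all problems, in any dimension, that satisfy (3) with $\kappa=2$ and have $\|\xi\|\le r$. Up to absolute constant factors,*

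$$\sup\mathbb E\Gamma\asymp\min\left\{1,\ BrM,\ Br\left(\frac M{\sqrt{n_l}}+\sqrt{\frac{ML}n}\right)\right\}.$$

Finally, we apply Theorem 2 to the model APGNN of ULP. The result includes its $P$-hop filter, whose analysis was also left open there.

**Proposition 2.** *Let $0<\alpha<1$ and $P\in\mathbb N_+$, and let the graph satisfy (3). For $\mathcal F_B$ and the filters $\sum_{k\le K}\beta_k\alpha^kt^{kP}$ with $|\beta_k|\le1$ and $K\le\infty$, the expected uniform gap is at most*

$$CB\sigma\left(\frac1{(1-\alpha)\sqrt{n_l}}+\frac{\kappa\sqrt P}{(1-\alpha)^{3/2}\sqrt n}\right).$$

*Proof.* These filters lie in $\mathcal G_{M,L}$ for $M=(1-\alpha)^{-1}$ and $L=P(1-\alpha)^{-2}$. ∎

In this bound a longer hop requires more nodes but no more labels.

## 6 CONCLUSION

The two conditions of ULP have separate statistical roles. The $\ell_1$ bound controls the number of labels, at any depth. The Lipschitz bound matters only when the predictor is moved from the sampled graph to the continuous one, and it then enters through a square root. We have not determined the best power of $\kappa$, nor whether any dependence on $\rho$ is necessary in Theorem 1(b).

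## A APPENDIX

### A.1 STANDARD TOOLS

Besides textbook concentration and symmetrization inequalities, we use four results.

**(T1)** (Lépingle, 1976.) A real martingale $N_0,\dots,N_K$ satisfies
$$\Big\|\sup_{0\le k_0<k_1<\cdots}\Big(\sum_j|N_{k_j}-N_{k_{j-1}}|^3\Big)^{1/3}\Big\|_2\le C\|N_K\|_2.$$

**(T2)** Let $\Sigma=\sum_i\varepsilon_ia_iv_i$, with the $v_i$ in a normed space. Then $\mathbb E\|\Sigma\|$ is nondecreasing in each $|a_i|$ (the contraction principle). Also $\mathbb E\|\Sigma\|^2\le2(\mathbb E\|\Sigma\|)^2$ (Latała and Oleszkiewicz, 1994).

**(T3)** (Pinelis, 1994.) Let $\chi_j$ be independent centered vectors in a separable Hilbert space, with $\|\chi_j\|\le b$ and $\sum_j\mathbb E\|\chi_j\|^2\le v$. Then $\|\sum_j\chi_j\|\le\sqrt{2vs}+bs$ with probability at least $1-2e^{-s}$. Consequently, with the same probability, the average of $n$ i.i.d. variables in $[0,b]$ is at most twice its mean plus $2bs/n$.

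**(T4)** (Menshov; see Kashin and Saakyan, 1989.) For $N\ge2$ there are orthonormal $\varphi_1,\dots,\varphi_N\in L^2[0,1]$ with $\int_0^1\max_j|\sum_{i\le j}\varphi_i|\ge c\sqrt N\log N$.

### A.2 PROOF FOR LEMMA 1

Let $(z_k)$ be the stationary chain with kernel $Q$. By reversibility,

$$N_k:=\mathbb E[u(z_0)\mid z_k,z_{k+1},\dots]=Q^ku(z_k),\qquad \mathbb E[N_k\mid z_0]=Q^{2k}u(z_0).$$

Read backwards, each finite segment of $(N_k)$ is a martingale. Doob's inequality gives $\|\sup_k|N_k|\|_2\le2\|u\|_2$. Together with (T1), this gives $\|V(N)\|_2\le C\|u\|_2$.

By conditional Jensen, both bounds pass to $(Q^{2k}u)_k$. Applying the maximal bound also to $Qu$ covers the odd powers, and adding the squares gives the constant $\sqrt8$. The claims for $T$ follow from (2), because $f\mapsto f/\phi$ is an isometry from $L^2(p)$ to $L^2(\mu)$. ∎

### A.3 PROOF FOR THEOREM 1

We need two lemmas. Note first that, for sequences $v^1,\dots,v^m$ and their orthogonal sum $\mathbf v$, Minkowski's inequality in $\ell_{3/2}$ gives

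$$V(\mathbf v)^2\le\sum_iV(v^i)^2.\tag{4}$$

**Lemma 2.** *For sequences $v^1,\dots,v^m$ in a Hilbert space,*
$$\mathbb E\sup_k\Big\|\sum_i\varepsilon_iv_k^i\Big\|\le28\Big(\sum_iV(v^i)^2\Big)^{1/2}.$$

*Proof.* Let $\mathbf v_k=(v_k^1,\dots,v_k^m)$ and $\Sigma_k=\sum_i\varepsilon_iv^i_k$. Expanding the fourth power gives $\mathbb E\|\Sigma_l-\Sigma_k\|^4\le3\|\mathbf v_l-\mathbf v_k\|^4$.

Fix a finite $W>V(\mathbf v)$. Let $W^3\omega(k)$ be the cube of the variation of $\mathbf v_{-1},\dots,\mathbf v_k$. Then $\omega(-1)=0$, $\omega<1$, and

$$\|\mathbf v_l-\mathbf v_k\|^3\le W^3(\omega(l)-\omega(k))\qquad(k\le l).$$

Let $\pi_j(k)$ be the least $l\ge-1$ with $\lfloor2^j\omega(l)\rfloor=\lfloor2^j\omega(k)\rfloor$. We have $\pi_0(k)=-1$ and $\mathbf v_{\pi_j(k)}\to\mathbf v_k$, so

$$\Sigma_k=\sum_{j\ge1}\big(\Sigma_{\pi_j(k)}-\Sigma_{\pi_{j-1}(k)}\big).$$

At level $j$ there are at most $2^j$ distinct increments, and the corresponding increments of $\mathbf v$ have norm at most $2^{(1-j)/3}W$. Bounding each maximum by an $\ell_4$ norm yields

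$$\mathbb E\sup_k\|\Sigma_k\|\le W\sum_{j\ge1}(3\cdot2^j)^{1/4}2^{(1-j)/3}\le28W.$$

Let $W$ decrease to $V(\mathbf v)$ and apply (4). ∎

**Lemma 3.** *If $\mathcal F$ is $\tau$-regular, then for all points $z_i$ and reals $a_i$,*
$$\mathbb E\sup_f\Big|\sum_i\varepsilon_ia_if(z_i)\Big|^2\le4\tau^2\sum_ia_i^2.$$

*Proof.* Apply regularity with $z_i$ repeated $\lfloor Na_i^2\rfloor$ times, divide by $\sqrt N$, and let $N\to\infty$. The central limit theorem and Fatou's lemma give $\mathbb E\sup_f|\sum_i\gamma_ia_if(z_i)|\le\tau\|a\|_2$ for independent standard Gaussians $\gamma_i$. By Jensen's inequality, replacing the Gaussians by signs costs at most $\sqrt{\pi/2}$. Now (T2) gives the claim with constant $\pi\le4$. ∎

The $\ell_1$ constraint implies

$$\mathfrak R_m(\mathcal H)\le\frac MmW_m,\qquad W_m:=\mathbb E\sup_{f\in\mathcal F,\,k\ge0}\Big|\sum_{i=1}^m\varepsilon_iT^kf(x_i)\Big|.\tag{5}$$

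*Proof of (a).* Here $W_m=B\,\mathbb E\sup_k\|\sum_i\varepsilon_iT^k\xi(x_i)\|$. Lemma 1, applied to each coordinate and combined with (4), gives $\mathbb EV((T^{2k}\xi(x))_k)^2\le C\sigma^2$. Apply Lemma 2 conditionally on the sample, and then Jensen's inequality. The even powers contribute at most $CB\sigma\sqrt m$. For the odd powers, replace $\xi$ by $T\xi$, whose $L^2$ norm is at most $\sigma$. ∎

*Proof of (b).* Assume $\rho<\infty$. The law $p$ need not be stationary for $Q$, so we first dominate the sample by a stationary one.

Put $J=1+\lfloor\frac12\log_2\rho\rfloor$ and $b_j=2^{1-j}\sup\phi$. The sets $\mathcal X_j=\{b_j/2<\phi\le b_j\}$, $j\in[J]$, partition $\mathcal X$.

The sequence $W_m$ is nondecreasing, and a Poisson variable $N$ with integer mean $m$ has $\Pr(N\ge m)\ge\frac12$. Hence $W_m\le2\mathbb EW_N$. In a sample of size $N$, the points falling in the sets $\mathcal X_j$ form independent Poisson processes, with intensities

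$$m\mathbf 1_{\mathcal X_j}\,p\le4mb_j^{-2}\mu.$$

By (2), each such point $x$ contributes $\varepsilon\,\phi(x)\,Q^k(f/\phi)(x)$. Raise its weight from $\phi(x)$ to $b_j$. Then add independent points, with weight $b_j$ and their own signs, until the $j$-th intensity equals $4mb_j^{-2}\mu$. Neither step lowers the expected supremum, by (T2) and Jensen's inequality respectively. Therefore

$$W_m\le2\,\mathbb E\sup_{f,k}\Big|\sum_{i=1}^{N'}\varepsilon_ia_i\,Q^k(f/\phi)(z_i)\Big|.\tag{6}$$

In (6), the number of weights $a_i$ equal to $b_j$ is Poisson with mean $4mb_j^{-2}$. Given these numbers, the $z_i$ are i.i.d. with law $\mu$.

Condition on the numbers and the signs, and define

$$\Phi(z_1,\dots,z_{N'})=\sup_f\Big|\sum_i\varepsilon_ia_if(z_i)/\phi(z_i)\Big|.$$

The product kernel $\mathbf Q=Q^{\otimes N'}$ is reversible for $\mu^{\otimes N'}$. By Jensen's inequality, the supremum in (6) is at most $\sup_k\mathbf Q^k\Phi(z)$. Apply Lemma 1 to $\mathbf Q$, remove the conditioning, and use Lemma 3 together with $\int\phi^{-2}d\mu=1$:

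$$W_m^2\le32\,\mathbb E\Phi^2\le128\,\tau^2\,\mathbb E\sum_i\frac{a_i^2}{\phi(z_i)^2}=512\,\tau^2mJ.$$

Since $\sqrt{512}<23$ and $J\le\log_2(2\rho)$, the claim follows from (5). ∎

### A.4 PROOF FOR PROPOSITION 1

Let $N=\lfloor\log_4K\rfloor$ and take the functions $\varphi_i$ from (T4). Define $T_0\varphi_i=\exp(-4^{i-N})\varphi_i$, with $T_0=0$ on their orthogonal complement. Put $F=N^{-1/2}\sum_i\varphi_i$ and $k_j=4^{N-j}$. For $j\in[N]$,

$$\Big\|T_0^{k_j}F-N^{-1/2}\sum_{i\le j}\varphi_i\Big\|_2^2=\frac1N\sum_i\big(e^{-4^{i-j}}-\mathbf 1_{i\le j}\big)^2\le\frac2N.$$

The maximum of these errors over $j$ has $L^2$ norm at most $\sqrt2$. Hence $\int_0^1\max_{k\le K}|T_0^kF|\ge c\log N-\sqrt2$.

Now give $[0,1]$ total mass $1/m$ and set $\xi=\sqrt m\,F$ there. Put the remaining mass on an extra point, where $\xi$ and $T_0$ vanish. Then $\sigma=1$. With probability at least $1/e$, exactly one sample point lies in $[0,1]$. The complexity is therefore at least $BM(c\log N-\sqrt2)/(e\sqrt m)$. ∎

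### A.5 PROOF FOR COROLLARY 1

Draw $m$ nodes with replacement, and let $G'$ be the corresponding supremum. Symmetrization and contraction give $\mathbb EG'\le2\mathfrak R_m(\mathcal H)$. The bounded-differences inequality gives $\mathbb Ee^{\lambda G'}\le\exp(\lambda\mathbb EG'+\lambda^2/(8m))$ for $\lambda>0$.

Enlarge the set of drawn nodes uniformly at random to a set $I$ of size $m$. By symmetry, $I$ is uniform, and given $I$ each of its members was drawn once on average. The supremum is convex in the multiplicities, so $G\le\mathbb E[G'\mid I]$. Both bounds thus hold for $G$, and Markov's inequality gives the tail estimate. ∎

### A.6 PROOF FOR THEOREM 2

We first compare the two predictors on the sample. Define

$$\Delta=\sup_{g\in\mathcal G_{M,L},\,f\in\mathcal F}\|g(\hat T)Sf-Sg(T)f\|_n.$$

**Lemma 4.** *Assume (3).*

*(a) If $\mathcal F=\mathcal F_B$, then $\mathbb E\Delta^2\le C\kappa^2B^2\sigma^2ML/n$.*

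*(b) If $\mathcal F$ is $\tau$-regular and $s\ge1$, then $\Delta\le C\kappa^{3/2}\tau\sqrt{MLs/n}$ with probability at least $1-Ce^{-s}$.*

*Proof.* Put $\eta=M/L\le1$, $F^*=\sup_{f,k}|T^kf|$ and $\beta=\sup_f\|f\|_2$. We always have

$$\Delta\le2M\|SF^*\|_n.\tag{7}$$

Let $\hat D_i=\frac1n\sum_ja_{ij}$ and $\Omega=\{\min_i\hat D_i\ge1/(4\kappa)\}$. Suppose $n\ge4$. Given $x_i$ and $x_j$, the sum $n\hat D_i$ contains $n-2$ independent terms in $[0,1]$ whose total mean is at least $n/(2\kappa)$. Chernoff's inequality and a union bound over $i$ give

$$\Pr(\Omega^c\mid x_j)\le2ne^{-n/(16\kappa)}.\tag{8}$$

For $n<4$ this holds trivially. The right side is at most $C\kappa^2/n$. It is also at most $2e^{-s}$ when $n\ge2^{10}\kappa^2s$.

**Step 1: the filter.** Write $g(t)=\theta_0+tg_1(t)$ and $\gamma(t)=\max(1-|t|,\eta)$. We claim that

$$|g_1(t')-g_1(t)|\le4\sqrt{ML/\gamma(t)}\;|t'-t|\qquad(t,t'\in[-1,1]).\tag{9}$$

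Denote divided differences by square brackets. Since $|t'^k-t^k|\le|t'-t|\sum_{j<k}|t|^j$, we have $|g_1[t',t]|\le M/(1-|t|)$. This proves (9) when $1-|t|\ge\eta$.

In the remaining case it suffices to show $|g_1[t',t]|\le4L$. For $|t|\le\frac12$, the previous bound gives $2M\le4L$. For $|t|>\frac12$, use the identity $t\,g_1[t',t]=g[t',t]-g_1(t')$, together with $|g[t',t]|\le L$ and $|g_1|\le L$.

**Step 2: a deterministic bound.** Define $(S'f)_i=(\hat D_i/D(x_i))^{1/2}f(x_i)$ and $\mathcal Ef=\hat TS'f-S'Tf$. For a scalar or vector function $u$, put

$$\zeta_i(u)=\frac1n\sum_ja_{ij}\big(u(x_j)-Qu(x_i)\big).$$

Given $x_i$, the terms with $j\ne i$ are independent and centered. Direct substitution gives $(\mathcal Ef)_i=\hat D_i^{-1/2}\zeta_i(f/\sqrt D)$, and

$$g(\hat T)Sf-Sg(T)f=g(\hat T)(S-S')f+(S'-S)g(T)f+g_1(\hat T)\mathcal Ef+\mathcal Kf,\tag{10}$$

where $\mathcal K=g_1(\hat T)S'T-S'Tg_1(T)$.

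The kernel of $T$ is bounded, so $T$ is Hilbert–Schmidt and $S'T$ is bounded on $L^2(p)$. Almost surely $S'T$ vanishes on $\ker T$, as one checks on a countable dense subset. Let $t_\nu$ be the nonzero eigenvalues of $T$. Choose orthonormal eigenfunctions $\psi_\nu$ with $T\psi_\nu=t_\nu\psi_\nu$ everywhere. Then

$$\mathcal K\psi_\nu=t_\nu\big(g_1(\hat T)-g_1(t_\nu)\big)S'\psi_\nu,\qquad \mathcal E\psi_\nu=(\hat T-t_\nu)S'\psi_\nu.$$

Apply (9) in an eigenbasis of $\hat T$, and then Cauchy–Schwarz in $\nu$. This gives

$$\|\mathcal Kf\|_n^2\le16ML\,\|f\|_2^2\sum_\nu\frac{t_\nu^2}{\gamma(t_\nu)}\|\mathcal E\psi_\nu\|_n^2.$$

Define the $\ell_2$-valued function $U=\big(t_\nu\psi_\nu/\sqrt{\gamma(t_\nu)D}\big)_\nu$, and set

$$X_i=|\hat D_i-D(x_i)|,\qquad Y_i=\sup_f|\zeta_i(f/\sqrt D)|,\qquad Z_i=\|\zeta_i(U)\|.$$

Since $|(\hat D_i/D(x_i))^{1/2}-1|\le\kappa X_i$, equation (10) shows that on $\Omega$,

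$$\Delta\le2M\kappa\,\big\|(F^*(x_i)X_i)_i\big\|_n+2M\sqrt\kappa\,\|Y\|_n+8\beta\sqrt{\kappa ML}\,\|Z\|_n.\tag{11}$$

**Step 3: the variance of $U$.** Bessel's inequality gives

$$\sum_\nu t_\nu^2\psi_\nu(x)^2\le\int\frac{A(x,x')^2}{D(x)D(x')}\,dp(x')\le\kappa.$$

Hence $\sum_\nu t_\nu^2\le\kappa$ and $\|U\|\le H/2$, where $H=2\kappa/\sqrt\eta$. Put

$$v(x)=\int A(x,x')\|U(x')-QU(x)\|^2dp(x').$$

Then $v\le H^2$. Because $Q(\psi_\nu/\sqrt D)=t_\nu\psi_\nu/\sqrt D$, we also have

$$\int v\,dp=\int D\big(\|U\|^2-\|QU\|^2\big)dp=\sum_\nu\frac{t_\nu^2(1-t_\nu^2)}{\gamma(t_\nu)}\le2\kappa.\tag{12}$$

**Step 4: part (a).** Here $\beta\le B\sigma$. Since $F^*\le B\sup_kT^k\|\xi\|$, Lemma 1 gives $\|F^*\|_2^2\le8B^2\sigma^2$. If $n<\kappa/\eta$, then (7) already proves the claim.

Otherwise, separate the diagonal term from the independent terms in each sum. Using $A^2\le A$, we obtain

$$\mathbb E[X_i^2\mid x_i]\le\frac2n,\qquad \mathbb EY_i^2\le B^2\sigma^2\Big(\frac1n+\frac{4\kappa}{n^2}\Big)\le\frac{5B^2\sigma^2}n,\qquad \mathbb EZ_i^2\le\frac{2\kappa}n+\frac{H^2}{n^2}\le\frac{6\kappa}n.$$

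The middle bound uses $Y_i=B\|\zeta_i(u)\|$ for $u=\xi/\sqrt D$, the identity $\int D\|u\|^2dp=\sigma^2$, and the fact that $Q$ contracts $L^2(D\,dp)$.

Inserting these bounds in (11) controls $\mathbb E[\Delta^2\mathbf 1_\Omega]$ as required. By (7) and (8), $\mathbb E[\Delta^2\mathbf 1_{\Omega^c}]\le CM^2B^2\sigma^2\kappa^2/n$. This proves (a).

**Step 5: part (b).** Here $\beta\le\tau$, and $F^*\le\tau\sqrt\kappa$ by (2). If $n<2^{10}\kappa^2s/\eta$, then (7) proves the claim. Otherwise $\Pr(\Omega^c)\le2e^{-s}$ and $H^2s\le n$.

Given $x_i$ and $t\ge1$, each of the following holds with probability at least $1-2e^{-t}$:

$$X_i\le C\sqrt{t/n},\qquad Y_i\le C\tau\sqrt{\kappa t/n},\qquad Z_i\le\sqrt{2t\,v(x_i)/n}+2Ht/n.\tag{13}$$

The first bound is Hoeffding's inequality, and the third is (T3). For the second, symmetrization and (T2) bound the expected supremum of the off-diagonal sum by $4\tau\sqrt{\kappa/n}$. Every summand, including the diagonal one, is at most $2\tau\sqrt\kappa/n$ in absolute value. McDiarmid's inequality then gives the bound.

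We average (13) over $i$ without a union bound. Suppose $\chi_i\ge0$ satisfies

$$\Pr(\chi_i>\sqrt{tw_i}+tb\mid x_i)\le2e^{-t}\qquad(t\ge1),$$

where $w_i$ is a function of $x_i$ and $b$ is a constant. The excess $\chi_i'=(\chi_i-\sqrt{sw_i}-sb)_+$ satisfies

$$\Pr\big(\chi_i'>t(\sqrt{w_i}+b)\mid x_i\big)\le2e^{-s-t}\qquad(t\ge0).$$

Integration gives $\mathbb E(\chi_i')^2\le8e^{-s}(\mathbb Ew_i+b^2)$. Write $\bar w=\frac1n\sum_iw_i$. By Markov's inequality, with probability at least $1-e^{-s}$,

$$\|\chi\|_n\le\sqrt{s\bar w}+sb+\sqrt{8(\mathbb E\bar w+b^2)}.$$

Apply this to the three bounds in (13). By (T3) and (12), $\frac1n\sum_iv(x_i)\le4\kappa+2H^2s/n\le6\kappa$ with probability at least $1-2e^{-s}$. Also $Hs/n\le\sqrt{s/n}$. Thus, with probability at least $1-Ce^{-s}$,

$$\|X\|_n\le C\sqrt{s/n},\qquad\|Y\|_n\le C\tau\sqrt{\kappa s/n},\qquad\|Z\|_n\le C\sqrt{\kappa s/n}.$$

Substitution in (11) proves (b). ∎

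*Proof of Theorem 2.* Since $R(h)\le\mathbb E\ell(yh(x))$ and $\ell$ is 1-Lipschitz, we have $\Gamma\le G_1+\Delta+G_2$, where

$$G_1=\sup_{g,f}\Big[\mathbb E\ell(yh(x))-\frac1n\sum_{i=1}^n\ell(y_ih(x_i))\Big],\qquad G_2=\sup_{g,f}\Big[\frac1n\sum_{i=1}^n\ell(y_i\hat h_i)-\hat R(\hat h)\Big].$$

Symmetrization and contraction give $\mathbb EG_1\le2\mathfrak R_n(\mathcal H)$. McDiarmid's inequality gives $G_1\le2\mathfrak R_n(\mathcal H)+\sqrt{s/(2n)}$ with probability at least $1-e^{-s}$. Theorem 1 bounds $\mathfrak R_n(\mathcal H)$, with $\rho\le\kappa$.

For $G_2$, exchangeability lets us take the labeled set to be a uniformly random set of $n_l$ nodes, independent of the sample. Conditionally on the sample, Corollary 1 applies. It remains to bound the complexity $\hat{\mathfrak R}_{n_l}$ of the hypothesis set on the sampled graph.

In (a) and (b), Theorem 1(a) gives $\hat{\mathfrak R}_{n_l}\le CBM\hat\sigma/\sqrt{n_l}$, where $\hat\sigma^2=\frac1n\sum_i\|\xi(x_i)\|^2$. For (a), use $\mathbb E\hat\sigma\le\sigma$. For (b), (T3) gives $\hat\sigma^2\le2\sigma^2+2r^2s/n$ with probability at least $1-2e^{-s}$. The part involving $r$ is absorbed by the middle term of the bound.

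In (c), suppose first that $n\ge2^{10}\kappa^2s$. By (8), the sampled graph has degree ratio at most $4\kappa$ with probability at least $1-2e^{-s}$, and Theorem 1(b) applies. For smaller $n$, Lemma 1 applied to the constant function $\tau$ gives $\hat{\mathfrak R}_{n_l}\le\sqrt8M\tau\le C\kappa\tau\sqrt{MLs/n}$.

Combine these estimates with Lemma 4, taking $s=\log(C/\delta)$ in (b) and (c). ∎

### A.7 PROOF FOR THEOREM 3

**Upper bound.** Clearly $\Gamma\le1$, and Theorem 2(a) gives the third entry of the minimum. Since $1-\ell(z)\le|z|$, we also have $\Gamma\le\frac1{n_l}\sum_{i\le n_l}\sup_{g,f}|\hat h_i|$. Exchangeability and Lemma 1 on the sampled graph then give $\mathbb E\Gamma\le\sqrt8BrM$.

**First lower bound.** Take $A\equiv1$, $y\equiv1$, $g\equiv M$, and $\xi$ uniform on $\{re_1,\dots,re_d\}$. Let $w$ equal $B/\sqrt{n_l}$ on the coordinates seen among the labeled nodes, and $0$ elsewhere. Then

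$$\Gamma\ge\min(1,BrM/\sqrt{n_l})-n_l/d,$$

and we let $d\to\infty$.

**Second lower bound.** Put $k=\lfloor\min(L/M,n)\rfloor$ and $\vartheta=\sqrt{k/n}$. It remains to construct a problem with $\mathbb E\Gamma\ge c\min(1,BrM\vartheta)$. We may assume that $k$ exceeds a large absolute constant, since otherwise the first example suffices.

Let $q=1/k$, and let $\mathcal X=\{+,0,-\}$ have masses $(\frac{1-q}2,q,\frac{1-q}2)$. Set $A(+,-)=A(-,+)=0$. All other values of $A$, and all self-loops, equal $1$. Then $D_\pm=(1+q)/2$ and $D_0=1$, so $\kappa=2$ is admissible.

Take $\xi=(r,0,-r)$, $y=(1,1,-1)$ and $f=B\xi$. Then $Tf=t_0f$, where $t_0=1-\lambda$ and $\lambda=q/D_\pm=2/(k+1)$. The filter

$$g(t)=\tfrac M2(t^k-t_0^k)$$

lies in $\mathcal G_{M,L}$ and gives $h=0$. Hence $R(h)=1$, and

$$\Gamma\ge\frac1{n_l}\sum_{i\le n_l}\min\big(1,(y_i\hat h_i)_+\big).\tag{14}$$

Let $(\hat p_+,\hat q,\hat p_-)$ be the empirical frequencies of the three types, so that $\hat D_\pm=\hat p_\pm+\hat q$. Consider the event

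$$\hat q\le(1-\vartheta)q,\qquad\hat D_\pm\ge(1-\vartheta/2)D_\pm.\tag{15}$$

The first condition says that $n\hat q\le nq-\sqrt{nq}$, where $nq\ge1$. Its probability is at least an absolute constant. For large $nq$ this follows from the Berry–Esseen theorem, and for bounded $nq$ from $\Pr(\hat q=0)\ge e^{-2nq}$. By Chebyshev's inequality, each of the other two conditions fails with probability at most $4/k$. So (15) has probability at least $c$. On this event, $\hat D_\pm\ge\frac14$ and $\hat p_\pm\ge\frac18$.

The random walk on the sampled graph induces a chain $\hat Q$ on the types. From $0$ it moves according to $(\hat p_+,\hat q,\hat p_-)$. From $\pm$ it moves to $0$ with probability $\hat q/\hat D_\pm$, and otherwise stays. On (15), this probability is at most $\lambda'=\lambda(1-\vartheta/2)$.

If $u_+\ge u_0\ge u_-$, then $\hat Qu$ is ordered in the same way, and

$$(\hat Qu)_+-(\hat Qu)_-\ge(1-\lambda')(u_+-u_-).$$

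Iterate this from $u=f/\sqrt{\hat D}$, for which $u_+-u_-\ge2Br$. By (2),

$$\frac{\hat h_+}{\sqrt{\hat D_+}}-\frac{\hat h_-}{\sqrt{\hat D_-}}\ge BrM\big((1-\lambda')^k-t_0^k\big)\ge BrM\,kt_0^{k-1}\frac{\lambda\vartheta}2\ge\frac{BrM\vartheta}{2e^2}.$$

The last step uses $k\lambda\ge1$ and $t_0^{k-1}\ge e^{-2}$.

It follows that one of the types $\pm$ has $y\hat h\ge BrM\vartheta/(8e^2)$. Given the frequencies, each labeled node has that type with probability at least $\frac18$. Taking expectations in (14) gives $\mathbb E\Gamma\ge c\min(1,BrM\vartheta)$. ∎
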